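\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assume}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title{\bf How fractional $p$-distances concentrate without independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fractional quasi $p$-norms were proposed as a remedy for the concentration of distances in high dimension. Their theory has mostly concerned the length of a single vector with independent coordinates. We treat all log-concave distributions and all functions that are $1$-Lipschitz in the metric $\sum_i|x_i-y_i|^p$, $p\in[0,1]$, such as the distance to the nearest neighbour in an arbitrary database. For an isotropic log-concave vector in $\R^n$, we prove that every such function has standard deviation at most $Cn^{(4-p)/6}$. The exponent is optimal for every $p$: a rotated cube attains the bound up to a logarithmic factor. Independent coordinates give $\sqrt n$ for all $p$. Thus taking $p<1$ can weaken the concentration of dependent data by a power of the dimension, but cannot remove it. At $p=0$ we obtain a bounded differences inequality for all isotropic log-concave distributions, with tail $\exp(-ct^{3/2}/n)$ in place of McDiarmid's $\exp(-2t^2/n)$. In particular, two subsets of an isotropic convex body, each holding a fixed fraction of its volume, contain points that differ in only $O(n^{2/3})$ coordinates, and the exponent $2/3$ cannot be lowered.
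\end{abstract}

\section{Introduction}

Nearest neighbour search, clustering and many classifiers rely on some distances being noticeably smaller than others. In high dimension this contrast tends to disappear \cite{Beyer,BM}. Aggarwal, Hinneburg and Keim \cite{AHK} suggested that part of it can be recovered by using $\|x\|_p=(\sum_i|x_i|^p)^{1/p}$ with $p\in(0,1)$. Tyukin, Grechuk, Mirkes and Gorban \cite{TGMG} examined this suggestion for vectors with independent, identically distributed coordinates. They proved that, under moment conditions at zero and infinity, $\|X\|_p$ concentrates exponentially and uniformly in $p$, and that an atom at zero destroys the uniformity. They left dependent coordinates open.

There is also a second gap between this theory and its motivation. Algorithms use more than the distance to one fixed point. They use distances to databases, margins of classifiers and pruning rules in search trees. These are Lipschitz functions of the query, and Pestov \cite{Pestov} argued that it is the concentration of \emph{all} Lipschitz functions that obstructs similarity search. We therefore ask:

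\medskip
\emph{When the attributes are dependent, must all Lipschitz functions of a fractional metric concentrate, and does the rate depend on $p$?}
\medskip

We answer this question for log-concave distributions. This class contains all Gaussian distributions and all uniform distributions on convex bodies.

\subsection{Motivation: fractional metrics and dependent attributes}

For $p\in[0,1]$ put
\[
d_p(x,y)=\sum_{i=1}^n|x_i-y_i|^p,\qquad 0^0:=0 .
\]
This is a metric. For $p>0$ it ranks neighbours exactly as $\|x-y\|_p$ does, and $d_0$ is the Hamming distance. For the distributions studied here, with coordinates of unit variance, the mean distance between two samples has order $n$.

If the coordinates are independent with unit variance, the Efron--Stein inequality gives $\Var F(X)\le n$ for every $F$ that is $1$-Lipschitz in $d_p$, whatever the value of $p$. For $p=0$, McDiarmid's inequality \cite{McD} gives Gaussian tails. Its extensions by Marton \cite{Marton} and Samson \cite{Samson} require mixing conditions on the coordinates. Eldan and Shamir \cite{ES} obtained a nontrivial variance bound under an analogue of log-concavity on the discrete cube.

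For log-concave distributions on $\R^n$, the Euclidean theory has recently been completed. The slicing problem was solved by Klartag and Lehec \cite{KL}. The Kannan--Lov\'asz--Simonovits (KLS) conjecture is proved in \cite{BKL}, using a criterion of Song and Zhang; see also \cite{BK}. The KLS theorem gives $\Var F\le Cn$ when $p=1$ and $X$ is isotropic, that is, centred with identity covariance. For $p<1$, a $d_p$-Lipschitz function is only H\"older continuous, and for $p=0$ it need not be continuous at all. A Poincar\'e inequality does not apply to it.

The closest results for $p=0$ come from the analysis of Gibbs samplers on convex bodies \cite{LV,Fern,KV}. For example, Fernandez \cite{Fern} shows that changing one coordinate enlarges a subset of half the volume of an isotropic body by a fraction at least $cn^{-5/2}$. Iterating this does not improve on the trivial bound $n$ for the Hamming distance between two large subsets. We know of no earlier bound of order $o(n)$ valid for all isotropic bodies.

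\subsection{Contribution and structure of this work}

Let $X$ be isotropic and log-concave, and let $F$ be Borel and $1$-Lipschitz in $d_p$. Throughout, $c,C,c_0,C_0,\dots$ are positive universal constants.
\begin{itemize}
\item[(i)] We prove that, for all $p\in[0,1]$ and $\delta>0$,
\[
\P\big(|F(X)-\E F(X)|>\delta n\big)\le 3\exp\big(-c\,\delta^{3/(2+p)}\sqrt n\,\big).
\]
\item[(ii)] Under a dimension-free logarithmic Sobolev inequality, the bound improves to $3\exp(-c\,\delta^{6/(2+p)}n)$, which is exponential in the dimension.
\item[(iii)] We show that the powers of $\delta$ and $n$ in (i) and (ii) are optimal for every $p$. In particular, the natural analogue $\Var F\le Cn$ of the KLS theorem is false for every $p<1$, already for a rotated cube.
\end{itemize}

Section \ref{sec:general} states the assumptions and proves one general estimate, Theorem \ref{thm:main}. Section \ref{sec:uniform} derives (i) and (ii) from it. Section \ref{sec:lower} proves (iii). Section \ref{sec:discussion} discusses consequences and limitations, and Section \ref{sec:conclusion} concludes. Table \ref{tab} summarizes the rates.

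\begin{table}[ht]
\centering\small
\begin{tabular}{lccc}
\toprule
 & $p=0$ & $0<p<1$ & $p=1$\\
\midrule
Independent coordinates, upper bound & $n^{1/2}$ & $n^{1/2}$ & $n^{1/2}$\\
Log-concave, upper bound (Corollary \ref{cor:p}) & $n^{2/3}$ & $n^{(4-p)/6}$ & $n^{1/2}$ (KLS)\\
Rotated cube, lower bound (Corollary \ref{cor:sharp}) & $(n/\log n)^{2/3}$ & $n^{(4-p)/6}(\log n)^{-2(1-p)/3}$ & $n^{1/2}$\\
\bottomrule
\end{tabular}
\caption{The largest standard deviation of a function that is $1$-Lipschitz in $d_p$, for isotropic data, up to universal constants.}\label{tab}
\end{table}

\section{Main assumptions and the general estimate}\label{sec:general}

\subsection{A bounded differences inequality at every scale}

Let $X$ be a random vector in $\R^n$ with law $\mu$. We write $|x|$ for the Euclidean norm, and use the same letter for a measure and its density.

\begin{assume}\label{as:lc}
The density of $\mu$ is $e^{-V}$, where $V:\R^n\to\R\cup\{+\infty\}$ is convex, and $\Id\preceq\Cov(X)\preceq\kappa\,\Id$.
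\end{assume}

After a rescaling, $\kappa$ is just a bound on the condition number of the covariance matrix. Isotropic data have $\kappa=1$. No symmetry, smoothness or independence is assumed. For rates exponential in $n$ we need lighter tails.

\begin{assume}\label{as:lsi}
For all smooth $f$ with $\int f^2d\mu=1$, we have $\int f^2\log f^2\,d\mu\le2\kappa\int|\nabla f|^2d\mu$.
\end{assume}

This holds if $\nabla^2V\succeq\Id/\kappa$. It also holds with $\kappa=2$ for the uniform law on any rotation of the isotropic cube $[-\sqrt3,\sqrt3]^n$, which is a $\sqrt{6/\pi}$-Lipschitz image of the standard Gaussian law.

For $F:\R^n\to\R$ and $s>0$, define the coordinatewise modulus
\[
\omega_F(s)=\sup\{|F(x+ue_i)-F(x)|:\ x\in\R^n,\ 1\le i\le n,\ |u|\le s\}.
\]

\begin{theorem}\label{thm:main}
There is a universal constant $C_0\geq1$ with the following property. Let $s>0$, and let $F:\R^n\to\R$ be Borel with $\omega_F(s)<\infty$. Under Assumption \ref{as:lc},
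\begin{equation}\label{eq:a}
\P\big(|F(X)-\E F(X)|>C_0\,ns^2\omega_F(s)\big)\le3\exp\big(-s^3\sqrt{n/\kappa}\,\big).
\end{equation}
Under Assumptions \ref{as:lc} and \ref{as:lsi},
\begin{equation}\label{eq:b}
\P\big(|F(X)-\E F(X)|>C_0\,ns^2\omega_F(s)\big)\le3\exp\big(-s^6n/\kappa\big).
\end{equation}
\end{theorem}

The idea is easiest to see for the Hamming metric. We compare the mean of $F$ over a large set with its mean over the whole space. Adding Gaussian noise of size $\sigma$ changes every coordinate, yet at the relevant scale it changes either mean by only $O(n\sigma)$. The smoothed distribution has Fisher information $O(n/\sigma)$, and as a result the two smoothed means differ by $O(\sqrt{n/\sigma})$. The two errors balance at $\sigma=n^{-1/3}$, which gives $n^{2/3}$. In the general proof, $\sigma=s^2$.

\subsection{Known results used in the proof}

Let $G$ be a standard Gaussian vector, independent of everything else, and let $\gamma$ be its law. For a law $\nu$, let $\nu_t$ be its convolution with the law of $\sqrt t\,G$. We write $h(\nu)=-\int\nu\log\nu$ for entropy, $J(\nu)=\int|\nabla\nu|^2/\nu$ for Fisher information, $D(\cdot\|\cdot)$ for relative entropy, $\mathcal I(\cdot\,;\cdot)$ for mutual information, and $\mathcal W_2$ for the quadratic Wasserstein distance. We use de Bruijn's identity $h(\nu_t)-h(\nu)=\frac12\int_0^tJ(\nu_u)\,du$, the relation
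\begin{equation}\label{eq:cross}
h(\nu)=\int V\,d\nu-D(\nu\|e^{-V})\le\int V\,d\nu ,
\end{equation}
and the entropy inequality
\begin{equation}\label{eq:DV}
\int f\,d\alpha\le D(\alpha\|\beta)+\log\int e^f\,d\beta .
\end{equation}
We also need four theorems on log-concave measures.

\begin{itemize}
\item[(F1)] \emph{Slicing} \cite{KL}; see \cite[Chapter 2]{BGVV} for the passage from bodies to densities. A log-concave probability density on $\R^k$ with covariance $\Sigma$ is at most $L^k(\det\Sigma)^{-1/2}$, where $L$ is universal.
\item[(F2)] \emph{KLS} \cite[Theorem 1.1]{BKL}. Every log-concave probability measure $\beta$ satisfies $\Var_\beta f\le C\|\Cov(\beta)\|_{op}\int|\nabla f|^2d\beta$ for locally Lipschitz $f\in L^2(\beta)$.
\item[(F3)] \emph{Varentropy} \cite{FMW}. If $e^{-V}$ is a log-concave probability density on $\R^n$, then the variance of $V$ under it is at most $n$.
\item[(F4)] \emph{Brascamp--Lieb and Talagrand inequalities} \cite{BGL,OV}. If a probability measure $\beta$ has a log-concave density with respect to $\gamma$, then $\Cov(\beta)\preceq\Id$, and $\mathcal W_2(\alpha,\beta)^2\le2D(\alpha\|\beta)$ for all $\alpha$.
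\end{itemize}

Apply (F3) to the density proportional to $e^{-(1-\lambda)V}$. It shows that the second derivative of $\lambda\mapsto\log\int e^{\lambda(V-h(\mu))}d\mu$ is at most $4n$ for $|\lambda|\le1/2$. So this function is at most $2n\lambda^2$ there, and \eqref{eq:DV} gives, for every log-concave $\mu=e^{-V}$,
\begin{equation}\label{eq:info}
\Big|\int V\,d\nu-h(\mu)\Big|\le\frac{D(\nu\|\mu)}{\lambda}+2n\lambda,\qquad 0<\lambda\le\tfrac12 .
\end{equation}

Given $\nu$, $t>0$ and $y\in\R^n$, define probability measures
\[
\alpha_y(dz)\propto\nu(y-\sqrt t z)\,\gamma(dz),\qquad \beta_y(dz)\propto\mu(y-\sqrt t z)\,\gamma(dz).
\]
They are the conditional laws of the noise given the noisy observation $y$, when the signal has law $\nu$ or $\mu$. Write $\mu_t=e^{-V_t}$. Differentiating the Gaussian kernel gives
\begin{equation}\label{eq:post}
\sqrt t\,\frac{\nabla\nu_t}{\nu_t}(y)=-\int z\,d\alpha_y,\qquad
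t\,\frac{\partial_i^2\nu_t}{\nu_t}(y)=\int z_i^2\,d\alpha_y-1,\qquad
t\,\nabla^2V_t(y)=\Id-\Cov(\beta_y).
\end{equation}
By (F4), $0\preceq\nabla^2V_t\preceq\Id/t$. By (F4) and the chain rule for relative entropy,
\begin{equation}\label{eq:T2}
\int\mathcal W_2(\alpha_y,\beta_y)^2\,d\nu_t(y)\le2\int D(\alpha_y\|\beta_y)\,d\nu_t(y)\le2D(\nu\|\mu).
\end{equation}

\subsection{Two auxiliary estimates}

The bound $J(\mu_t)\le n/t$ holds for every distribution. We need to improve it by a factor $\sqrt t$. The proof starts from a convexity observation of Cover and Zhang \cite{CZ}.

\begin{proposition}\label{prop:fisher}
Under Assumption \ref{as:lc}, $J(\mu_t)\le Cn/\sqrt t$ and $h(\mu_t)-h(\mu)\le Cn\sqrt t$ for all $t>0$.
\end{proposition}

\begin{proof}
The second bound follows from the first by de Bruijn's identity. Put $W=V_t$ and $J=J(\mu_t)=\int\Delta W\,d\mu_t\le n/t$. We may assume $t\le1$.

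Let $Y,Y'$ be independent with law $\mu_t$. For $0\le\varepsilon\le1/2$, let $Z=Y+\varepsilon(Y'-Y)$ and
\[
B(\varepsilon)=\E\big[W(Z)-W(Y)-\nabla W(Y)\cdot(Z-Y)\big].
\]
Convexity gives $\E W(Z)\le\E W(Y)$. Also $\E\nabla W(Y)=0$ and $\E\,Y\cdot\nabla W(Y)=n$. Hence
\begin{equation}\label{eq:B}
B(\varepsilon)\le\varepsilon n .
\end{equation}
By \eqref{eq:cross}, $h(Z)\le\E W(Z)\le h(Y)$, so
\begin{equation}\label{eq:MI}
\mathcal I(Y';Z)=h(Z)-h(Y)-n\log(1-\varepsilon)\le2\varepsilon n .
\end{equation}

We now bound $B''$ from below. A convex function with Hessian at most $\Id/t$ satisfies
\[
|\nabla W(z)-\nabla W(y)|^2\le\frac2t\big(W(z)-W(y)-\nabla W(y)\cdot(z-y)\big).
\]
Integrate by parts in $Y$, and use $2a\cdot b\ge|b|^2-|a-b|^2$ and \eqref{eq:B}. This gives
\begin{equation}\label{eq:lap}
\E\Delta W(Z)\ge(1-\varepsilon)\E\Delta W(Z)=\E\,\nabla W(Z)\cdot\nabla W(Y)\ge\frac J2-\frac{\varepsilon n}{t}.
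\end{equation}

Put $\lambda=\pi e^2L^2$. If $P$ is an orthogonal projection of rank $k$, then $PY'$ is log-concave with covariance at least the identity on the range of $P$. By (F1), for every $z$,
\[
\E e^{-\lambda|P(Y'-z)|^2}\le L^k(\pi/\lambda)^{k/2}=e^{-k}.
\]
Every matrix $0\preceq M\preceq\Id$ is a convex combination of orthogonal projections. H\"older's inequality therefore gives $\E\exp\big(\tr M-\lambda(Y'-z)^\top M(Y'-z)\big)\le1$. Take $M=t\nabla^2W(z)$, and apply \eqref{eq:DV} to the joint law of $(Y',Z)$ and the product of its marginals:
\[
t\,\E\Delta W(Z)-\lambda t\,\E\,(Y'-Z)^\top\nabla^2W(Z)(Y'-Z)\le\mathcal I(Y';Z).
\]
Since $Y'-Z=(1-\varepsilon)(Y'-Y)$, the second expectation equals $(1-\varepsilon)^2B''(\varepsilon)\le B''(\varepsilon)$. With \eqref{eq:MI} and \eqref{eq:lap}, we obtain $\lambda tB''(\varepsilon)\ge tJ/2-3\varepsilon n$.

Let $\eta=\sqrt t/2$. Since $B(0)=B'(0)=0$, Taylor's formula and \eqref{eq:B} give
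\[
\frac{\eta^2}{2}\Big(\frac{tJ}2-3\eta n\Big)\le\lambda tB(\eta)\le\lambda t\eta n .
\]
This says that $J\le(3+8\lambda)n/\sqrt t$.
\end{proof}

If $\omega_F(s)\le1$, then $|F(x)-F(y)|\le\sum_i\lceil|x_i-y_i|/s\rceil$, so $F$ grows at most linearly. The next estimate replaces integration by parts for such functions.

\begin{proposition}\label{prop:ibp}
Let $F$ be Borel with $\omega_F(s)\le1$. Let $\psi\in C^1(\R^n)$, with $(1+|x|)(|\psi|+|\partial_i\psi|)$ integrable. Then
\[
\Big|\int F\,\partial_i\psi\,dx\Big|\le\int|\partial_i\psi|\,dx+\frac1s\int|\psi|\,dx .
\]
\end{proposition}

\begin{proof}
Let $F_i(x)=s^{-1}\int_0^sF(x+ue_i)\,du$. Then $|F-F_i|\le1$, and by Fubini's theorem
\[
\int F_i\,\partial_i\psi=\frac1s\int F(x)\big(\psi(x)-\psi(x-se_i)\big)dx=\frac1s\int\big(F(x)-F(x+se_i)\big)\psi(x)\,dx .\qedhere
\]
\end{proof}

\subsection{The effect of adding noise}

In this subsection and the next, $\mu$ satisfies Assumption \ref{as:lc}, $F$ is Borel, and $\nu=g\mu$ is a probability measure, with
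\begin{equation}\label{eq:setting}
0<s\le1,\qquad\omega_F(s)\le1,\qquad1\le r\le ns^6,\qquad\tfrac12\le g\le e^r,\qquad T=s^4 .
\end{equation}
The function $g$ is only measurable, so $\nu$ need not be log-concave. Note that $D(\nu_t\|\mu_t)\le D(\nu\|\mu)\le r$.

\begin{proposition}\label{prop:noise}
In the setting \eqref{eq:setting}, $\big|\int F\,d\nu-\int F\,d\nu_T\big|\le Cns^2$.
\end{proposition}

\begin{proof}
\emph{Step 1: entropy increments of $\nu$.} By \eqref{eq:info} with $\lambda=s^2/2$,
\begin{equation}\label{eq:V}
\Big|\int V\,d\nu-h(\mu)\Big|\le3ns^2,\qquad\Big|\int V_T\,d\nu_T-h(\mu_T)\Big|\le3ns^2 .
\end{equation}
Together with \eqref{eq:cross} and Proposition \ref{prop:fisher}, this gives
\begin{equation}\label{eq:hT}
h(\nu_T)-h(\nu)\le\int V_T\,d\nu_T-\int V\,d\nu+r\le Cns^2 .
\end{equation}
For very small times we need a different bound:
\begin{equation}\label{eq:hsmall}
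h(\nu_t)-h(\nu)\le r+Cn\,t^{1/4},\qquad0<t\le1 .
\end{equation}
To prove it, let $\widetilde X\sim\nu$ and $X\sim\mu$ be independent. Put $\varepsilon=t^{1/4}/2$, $\sigma=(1-\varepsilon)\sqrt t/\varepsilon\le2t^{1/4}$, and $Z=(1-\varepsilon)\widetilde X+\varepsilon X$. Then
\[
h(\nu_t)+n\log(1-\varepsilon)=h\big((1-\varepsilon)\widetilde X+\varepsilon\sigma G\big)\le h(Z+\varepsilon\sigma G)\le h(Z)+h(X+\sigma G)-h(X).
\]
The last step is the inequality $\mathcal I(G;Z+\varepsilon\sigma G)\le\mathcal I(G;X+\sigma G)$, a form of data processing due to Kaimanovich and Vershik \cite{KaV}. Proposition \ref{prop:fisher} gives $h(X+\sigma G)-h(X)\le Cn\sigma$. By \eqref{eq:cross}, convexity of $V$ and \eqref{eq:V},
\[
h(Z)\le\E V(Z)\le(1-\varepsilon)\int V\,d\nu+\varepsilon h(\mu)\le h(\nu)+r+3\varepsilon n .
\]
This proves \eqref{eq:hsmall}.

\emph{Step 2: from time $0$ to time $s^{16}$.} Here we use Marton's entropy argument \cite{Marton}, conditionally on the noisy observation. Let $t=s^{16}/2$ and $f_y(z)=F(y-\sqrt tz)$. Since $\sqrt t\le s$, replacing $z_i$ by $z_i'$ changes $f_y$ by at most $1+|z_i-z_i'|$. As in \cite{Kont}, Jensen's inequality and symmetrization bound the conditional moment generating function of each Doob martingale difference of $f_y(G)$ by
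\[
\E\cosh\big(\lambda(1+|G_1-G_1'|)\big)\le\tfrac12\cosh2\lambda+\tfrac12\E\cosh\big(2\lambda(G_1-G_1')\big)\le e^{4\lambda^2}.
\]
Here $G_1'$ is an independent copy of $G_1$. So \eqref{eq:DV} gives, for $\lambda>0$,
\[
\Big|\int f_y\,d\alpha_y-\int f_y\,d\gamma\Big|\le\frac{D(\alpha_y\|\gamma)}\lambda+4n\lambda .
\]
Average over $y\sim\nu_t$. The two integrals become $\int F\,d\nu$ and $\int F\,d\nu_{2t}$. The relative entropy becomes $\mathcal I(G;\widetilde X+\sqrt tG)=h(\nu_t)-h(\nu)$, which is at most $Cns^4$ by \eqref{eq:hsmall}. Taking $\lambda=s^2$,
\begin{equation}\label{eq:step2}
\Big|\int F\,d\nu-\int F\,d\nu_{s^{16}}\Big|\le Cns^2 .
\end{equation}

\emph{Step 3: from time $s^{16}$ to time $T$.} Fix $t$ and $y$. Let $(\zeta,\zeta')$ be an optimal coupling of $\alpha_y$ and $\beta_y$. Put $w_i^2=\E(\zeta_i-\zeta_i')^2$ and $w^2=\sum_iw_i^2=\mathcal W_2(\alpha_y,\beta_y)^2$. By (F4), $\Var\zeta_i'\le1$, so $\Var\zeta_i\le(1+w_i)^2$. Therefore
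\[
\sum_i\big(\E\zeta_i^2-1\big)_+\le|\E\zeta|^2+2\sqrt n\,w+w^2 .
\]
Integrate this against $\nu_t$, using \eqref{eq:post} and \eqref{eq:T2}. Since $\int\partial_i^2\nu_t=0$, we get
\[
\frac12\sum_i\int|\partial_i^2\nu_t|=\sum_i\int(\partial_i^2\nu_t)_+\le J(\nu_t)+\frac{2\sqrt{2nr}+2r}{t}\le J(\nu_t)+\frac{5ns^3}{t}.
\]
Also $\sum_i\int|\partial_i\nu_t|\le\sqrt{nJ(\nu_t)}$. The heat equation and Proposition \ref{prop:ibp} with $\psi=\partial_i\nu_t$ now give
\[
\Big|\frac d{dt}\int F\,d\nu_t\Big|=\frac12\Big|\sum_i\int F\,\partial_i^2\nu_t\Big|\le2J(\nu_t)+\frac{5ns^3}t+\frac n{s^2}.
\]
By de Bruijn's identity and \eqref{eq:hT}, the integral of the right-hand side over $[s^{16},s^4]$ is at most
\[
4\big(h(\nu_T)-h(\nu)\big)+60\,ns^3\log(1/s)+ns^2\le Cns^2 .
\]
Adding \eqref{eq:step2} finishes the proof.
\end{proof}

\subsection{Comparing the smoothed distributions}

Next we move $\nu_T$ to $\mu_T$ along the Langevin flow. Otto and Villani \cite{OV} used the length of this flow to bound a Euclidean transport cost. Here Bochner's formula also controls the coordinate derivatives of the flux, which is what Proposition \ref{prop:ibp} requires. A related coordinatewise use of that formula appears in \cite{BaK}.

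\begin{proposition}\label{prop:flow}
In the setting \eqref{eq:setting}, suppose that either
\begin{itemize}
\item[(a)] $r=s^3\sqrt{n/\kappa}$, or
\item[(b)] $r=s^6n/\kappa$ and Assumption \ref{as:lsi} holds.
\end{itemize}
Then $\big|\int F\,d\nu_T-\int F\,d\mu_T\big|\le Cns^2$.
\end{proposition}

\begin{proof}
Write $W=V_T$ and $g_0=\nu_T/\mu_T$. Let $g_\tau$ be the evolution of $g_0$ under the Markov semigroup with generator $\Delta-\nabla W\cdot\nabla$. Then $\frac12\le g_\tau\le e^r$, and $g_\tau\to1$ in $L^2(\mu_T)$ as $\tau\to\infty$.

The derivatives of $g_0$, and those of $W$ of order at least two, are bounded. Indeed, up to constants they are joint cumulants under $\beta_y$ of the coordinates of $z$ and the bounded function $g(y-\sqrt Tz)$, and the centred moments of $\beta_y$ are bounded uniformly in $y$. Differentiating the associated stochastic flow shows that each spatial derivative of $g_\tau$ is bounded on bounded time intervals. This justifies the differentiations and integrations by parts below.

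Put $\varphi=\log g_\tau$ and
\[
H(\tau)=\int\varphi\,g_\tau\,d\mu_T,\qquad I(\tau)=\int|\nabla\varphi|^2g_\tau\,d\mu_T,\qquad Q(\tau)=\int\|\nabla^2\varphi\|_{HS}^2\,g_\tau\,d\mu_T .
\]
Since $W$ is convex, the Bakry--\'Emery identities \cite[Chapter 5]{BGL} give
\begin{equation}\label{eq:BE}
H'=-I,\qquad I'=-2Q-2\int\nabla\varphi^\top\nabla^2W\,\nabla\varphi\;g_\tau\,d\mu_T\le-2Q .
\end{equation}
We have $H(0)\le r$. By \eqref{eq:post} and \eqref{eq:T2},
\begin{equation}\label{eq:I0}
I(0)=\frac1T\int\Big|\int z\,d\alpha_y-\int z\,d\beta_y\Big|^2d\nu_T(y)\le\frac{2r}T\le2ns^2 .
\end{equation}

\emph{Step 1: the length of the flow.} We claim that
\begin{equation}\label{eq:len}
\ell:=\int_0^\infty\sqrt{I(\tau)}\,d\tau\le Cs^3\sqrt n .
\end{equation}
In case (a), $\Cov(\mu_T)\preceq2\kappa\,\Id$, so by (F2) the Poincar\'e constant $\rho$ of $\mu_T$ is at most $C\kappa$. Moreover $H(\tau)\le\Var_{\mu_T}g_\tau\le e^{r-2\tau/\rho}$. By Cauchy--Schwarz, $\int_u^v\sqrt I\le\sqrt{(v-u)H(u)}$. Apply this on $[0,\rho r]$ and on the subsequent intervals of length $\rho$:
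\[
\ell\le r\sqrt\rho+\sum_{j\ge0}\sqrt{\rho\,e^{-r-2j}}\le Cr\sqrt\kappa=Cs^3\sqrt n .
\]
In case (b), logarithmic Sobolev constants are subadditive under convolution. So $\mu_T$ satisfies Assumption \ref{as:lsi} with $2\kappa$ in place of $\kappa$, and $H\le\kappa I$. Then $\sqrt I\le-\sqrt\kappa\,H'/\sqrt H$ as long as $H>0$, and $\ell\le2\sqrt{\kappa r}=2s^3\sqrt n$.

\emph{Step 2: the size of $\nabla W$ along the flow.} Let $b(\tau)^2=\int|\nabla W|^2g_\tau\,d\mu_T$. Since $0\preceq\nabla^2W\preceq\Id/T$,
\[
|(b^2)'|=2\Big|\int\nabla\varphi^\top\nabla^2W\,\nabla W\;g_\tau\,d\mu_T\Big|\le\frac{2b\sqrt I}{T}.
\]
As $\tau\to\infty$, $b^2$ tends to $J(\mu_T)$, which is at most $Cn/s^2$ by Proposition \ref{prop:fisher}. Hence, for all $\tau$,
\begin{equation}\label{eq:bb}
b(\tau)\le\frac{C\sqrt n}s+\frac\ell{s^4}\le\frac{C\sqrt n}s .
\end{equation}

\emph{Step 3: the change in the mean of $F$.} We have $\partial_\tau(g_\tau e^{-W})=\sum_i\partial_i\psi_i$, where
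\[
\psi_i=(\partial_i\varphi)\,g_\tau e^{-W},\qquad\partial_i\psi_i=\big(\partial_i^2\varphi+(\partial_i\varphi)^2-\partial_iW\,\partial_i\varphi\big)g_\tau e^{-W}.
\]
By Proposition \ref{prop:ibp} and Cauchy--Schwarz,
\[
\Big|\frac d{d\tau}\int Fg_\tau\,d\mu_T\Big|\le\sqrt{nQ}+I+\Big(b+\frac{\sqrt n}s\Big)\sqrt I .
\]
Integrate over $(0,\infty)$. The second term contributes at most $r\le ns^2$. The third contributes at most $Cns^2$, by \eqref{eq:len} and \eqref{eq:bb}. For the first, \eqref{eq:BE} gives $Q\le-\sqrt I\,(\sqrt I)'$ as long as $I>0$, and $Q=0$ afterwards. By Cauchy--Schwarz, \eqref{eq:I0} and \eqref{eq:len},
\[
\int_0^\infty\sqrt{nQ}\,d\tau\le\Big(n\,\ell\sqrt{I(0)}\Big)^{1/2}\le Cns^2 .
\]
Finally, $\int Fg_\tau\,d\mu_T\to\int F\,d\mu_T$ because $F\in L^2(\mu_T)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

If $\omega_F(s)=0$, then $F$ is constant. So assume $\omega_F(s)=1$. Let $r=s^3\sqrt{n/\kappa}$ for \eqref{eq:a}, and $r=s^6n/\kappa$ for \eqref{eq:b}. If $r<1$, then $3e^{-r}>1$ and there is nothing to prove. Assume $r\ge1$.

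Suppose first that $s\le1$. In both cases $r\le ns^6$. Let $A$ be a Borel set with $\mu(A)\ge e^{-r}$, and put $g=\frac12\big(1+\mathbf 1_A/\mu(A)\big)$. Then \eqref{eq:setting} holds. Apply Proposition \ref{prop:noise} to $\nu=g\mu$ and to $\mu$ itself, and Proposition \ref{prop:flow} to $\nu$. This gives
\[
\big|\E[F(X)\mid X\in A]-\E F(X)\big|=2\Big|\int F\,d\nu-\int F\,d\mu\Big|\le C_0ns^2
\]
for a large enough $C_0$. Hence each of the sets $\{F>\E F+C_0ns^2\}$ and $\{F<\E F-C_0ns^2\}$ has measure less than $e^{-r}$.

Now suppose that $s>1$. Let $\overline F(x)$ be the average of $F$ over $x+[0,s]^n$. Then $|F-\overline F|\le n\le ns^2$, and $\overline F$ is $(\sqrt n/s)$-Lipschitz in the Euclidean metric. By (F2) and the exponential concentration implied by a Poincar\'e inequality \cite[Section 4.4]{BGL}, we have $|\overline F-\E\overline F|\le Cr\sqrt{\kappa n}/s$ outside a set of measure $3e^{-r}$. Under Assumption \ref{as:lsi}, Herbst's argument \cite[Section 5.4]{BGL} gives the same statement with $\sqrt r$ in place of $r$ in the threshold. For the respective values of $r$, both thresholds equal $Cns^2$. \qed

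\begin{remark}
The preprint result (F2) is used only for \eqref{eq:a}. With Klartag's published bound $C\log n$ for the isotropic Poincar\'e constant \cite{K23} in its place, the same proof gives \eqref{eq:a} with $\kappa\log(en)$ instead of $\kappa$. The powers of $n$ are unaffected.
\end{remark}

\section{Uniform concentration in fractional metrics}\label{sec:uniform}

\subsection{Concentration for all $p\in[0,1]$}

\begin{corollary}\label{cor:p}
Let Assumption \ref{as:lc} hold, let $p\in[0,1]$, and let $F:\R^n\to\R$ be Borel and $1$-Lipschitz in $d_p$. Then, for all $\delta>0$,
\[
\P\big(|F(X)-\E F(X)|>\delta n\big)\le3\exp\big(-c\,\delta^{3/(2+p)}\sqrt{n/\kappa}\,\big),
\]
and
\[
\sqrt{\Var F(X)}\le Cn\,(\kappa/n)^{(2+p)/6}.
\]
If Assumption \ref{as:lsi} also holds, the probability is at most $3\exp(-c\,\delta^{6/(2+p)}n/\kappa)$.
\end{corollary}

\begin{proof}
We have $\omega_F(s)\le s^p$. Apply Theorem \ref{thm:main} with $C_0s^{2+p}=\delta$. Integrating the tail gives the variance bound.
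\end{proof}

For $\delta\le1$ we have $\delta^{3/(2+p)}\ge\delta^{3/2}$. So the bounds $3\exp(-c\delta^{3/2}\sqrt{n/\kappa})$ and $3\exp(-c\delta^3n/\kappa)$ hold uniformly in $p$. For $p=0$ and $\kappa=1$, the corollary reads as follows: if changing one coordinate changes $F$ by at most $1$, then
\[
\P\big(|F(X)-\E F(X)|>t\big)\le3\exp\big(-c\,t^{3/2}/n\big),\qquad t>0 .
\]

\subsection{Reaching a set by changing few coordinates}

\begin{corollary}\label{cor:sets}
Let Assumption \ref{as:lc} hold. Let $A$ be a Borel set with $\mu(A)\ge a>0$, and put $r=\log(6/a)$. With probability at least $1-a/2$, there is a point $y\in A$ such that both
\[
d_0(X,y)\le C\,(nr\sqrt\kappa)^{2/3}\qquad\text{and}\qquad\|X-y\|_1\le Cr\sqrt{n\kappa}.
\]
In particular, any two Borel sets of measure at least $a$ contain a pair of points satisfying these bounds.
\end{corollary}

\begin{proof}
Choose a compact $A'\subset A$ with $\mu(A')>a/2$, and define $s$ by $s^3\sqrt{n/\kappa}=r$. The function
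\[
F(x)=\min_{y\in A'}\sum_i\big\lceil|x_i-y_i|/s\big\rceil
\]
is lower semicontinuous, and $\omega_F(s)\le1$. By \eqref{eq:a}, $|F-\E F|\le C_0ns^2$ outside a set of measure at most $a/2$. Since $F=0$ on $A'$, we get $\E F\le C_0ns^2$. So $F(X)\le2C_0ns^2$ with probability at least $1-a/2$. A minimizer $y$ satisfies $d_0(X,y)\le F(X)$ and $\|X-y\|_1\le sF(X)$.
\end{proof}

\section{Weaker concentration for $p<1$}\label{sec:lower}

We now show that the loss relative to independent coordinates is real. Let $\theta=(1,\dots,1)/\sqrt n$ and $N=n-1$. For an orthonormal basis $o_1,\dots,o_N$ of $\theta^\perp$, put
\begin{equation}\label{eq:model}
X=\xi\theta+\sum_{j=1}^NU_jo_j,\qquad A=\{x:\ x\cdot\theta\le0,\ \ |x\cdot o_j|\le\sqrt3\text{ for all }j\}.
\end{equation}
Here $\xi,U_1,\dots,U_N$ are independent real random variables, and each $U_j$ is uniform on $[-\sqrt3,\sqrt3]$. If $\xi$ has this law too, then $X$ is uniform on a rotated isotropic cube.

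\subsection{Sparse moves in a rotated cube are short}

Call $v\in\R^n$ \emph{admissible} if $|U_j+v\cdot o_j|\le\sqrt3$ for all $j$. A typical point of a cube is close to many faces. In a random basis, every long, nearly sparse vector crosses one of them. This is an estimate of Kashin type, and its uniform part follows the argument of Plan and Vershynin \cite{PV2}.

\begin{proposition}\label{prop:rigid}
There are constants $C_1\geq1$ and $c_1>0$ with the following property. Let $1\le k\le n$, and let $m$ be an integer with $C_1k\log(en/k)\le m\le c_1n$. Then the basis $(o_j)$ can be chosen so that, with probability at least $1/2$ over $U$, every admissible $v$ satisfies
\begin{equation}\label{eq:rigid}
|v|\le\max\Big\{\frac{\|v\|_1}{\sqrt k},\ \frac{56\,m}{\sqrt n}\Big\}.
\end{equation}
\end{proposition}

\begin{proof}
Choose the basis according to Haar measure, independently of $U$. By Fubini's theorem it suffices to bound the joint probability.

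Let $\Lambda$ be the set of indices of the $m$ largest values $|U_j|$, and let $\eta=\max_{j\in\Lambda}(\sqrt3-|U_j|)$. Then $\E\eta=\sqrt3\,m/n$, so $\eta\le14m/n$ with probability at least $7/8$. The vectors $a_j=\operatorname{sign}(U_j)o_j$, $j\in\Lambda$, form a Haar distributed orthonormal $m$-frame in $\theta^\perp$. Every admissible $v$ satisfies $a_j\cdot v\le\eta$ for all $j\in\Lambda$.

Let $S=\{v:|v|=1,\ \|v\|_1\le\sqrt k\}$. We claim that, with probability at least $3/4$,
\begin{equation}\label{eq:oneside}
\sum_{j\in\Lambda}(a_j\cdot v)_+\ge\frac m{4\sqrt n}\qquad\text{for all }v\in S .
\end{equation}
This implies the proposition. Indeed, if $v$ is admissible and $|v|>\|v\|_1/\sqrt k$, then $v/|v|\in S$. So $|v|\,m/(4\sqrt n)\le m\eta$, which gives $|v|\le56m/\sqrt n$.

To prove the claim, let $\Gamma$ be the matrix whose rows $z_1,\dots,z_m$ are independent standard Gaussian vectors in $\theta^\perp$. The frame has the same law as the rows of $O=(\Gamma\Gamma^\top)^{-1/2}\Gamma$. The Gaussian width $w=\E\sup_{v\in S}|z_1\cdot v|$ is at most $C\sqrt{k\log(en/k)}$, by \cite[Lemma 2.3]{PV1} and the fact that projection does not increase width. Choose $C_1$ so that $w\le\sqrt m/1000$. We use three standard estimates \cite{LT,Ver}.
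\begin{itemize}
\item Symmetrization and the contraction principle give
\[
\E\sup_{v\in S}\Big|\sum_{j=1}^m\big((z_j\cdot v)_+-\E(z_j\cdot v)_+\big)\Big|\le4\sqrt m\,w .
\]
So this supremum is at most $m/20$ with probability at least $0.92$.
\item Chevet's inequality gives $\E\sup_{v\in S}|\Gamma v|\le\sqrt m+w$. So this supremum is at most $11\sqrt m$ with probability at least $0.9$.
\item The $m$ singular values of $\Gamma$ lie within $4\sqrt m$ of $\sqrt N$ with probability at least $1-2e^{-9m/2}\ge0.97$.
\end{itemize}
All three events hold with probability at least $3/4$. Suppose they do, and let $v\in S$. If $c_1$ is small enough, then
\[
\|\sqrt N\,Ov-\Gamma v\|_1\le\sqrt m\cdot\frac{4\sqrt m}{\sqrt N-4\sqrt m}\cdot11\sqrt m\le\frac m{20}.
\]
Also $(v\cdot\theta)^2\le k/n\le c_1$, so $\E(z_j\cdot v)_+\ge\sqrt{(1-c_1)/(2\pi)}\ge0.35$. Therefore
\[
\sqrt N\sum_{j=1}^m\big((Ov)_j\big)_+\ge0.35\,m-\frac m{20}-\frac m{20}=\frac m4,
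\]
which proves \eqref{eq:oneside}.
\end{proof}

\subsection{Optimality of the exponents}

\begin{theorem}\label{thm:lower}
There are constants $c_0,c>0$ with the following property. If $n^{-1/6}\le s\le c_0$, then the basis in \eqref{eq:model} can be chosen so that, for every law of $\xi$ and every $p\in[0,1]$,
\[
\P\big(d_p(X,A)\ge\Delta_p\big)\ge\frac12\,\P\big(\xi\ge s^3\sqrt n\,\big),\qquad\text{where}\quad\Delta_p=\frac{c\,ns^{2+p}}{(\log(1/s))^{2(1-p)/3}} .
\]
\end{theorem}

\begin{proof}
Put $\mathcal L=\log(1/s)$, $k=c_2ns^2\mathcal L^{-2/3}$ and $m=\lceil C_1k\log(en/k)\rceil$, where $c_2=(224\,C_1)^{-2/3}$. Note that $n\ge c_0^{-6}$ and $ns^2\ge n^{2/3}$. So, if $c_0$ is small enough, then $1\le k\le n$, $\log(en/k)\le3\mathcal L$, and $m\le4C_1k\mathcal L\le c_1n$. Take the basis from Proposition \ref{prop:rigid}. With $R=ns^3$, the choice of $c_2$ gives
\begin{equation}\label{eq:R}
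\frac{56\,m}{\sqrt n}\le\frac R{\sqrt k}.
\end{equation}

Suppose that $\xi\ge s^3\sqrt n$ and that \eqref{eq:rigid} holds for all admissible vectors. These two events are independent. Let $y\in A$. Then $y-X$ is admissible, and $\|y-X\|_1\ge\sqrt n\,|(y-X)\cdot\theta|\ge R$. Multiply $y-X$ by a number in $(0,1]$ to obtain a vector $v$ with $\|v\|_1=R$. By convexity $v$ is admissible, so \eqref{eq:rigid} and \eqref{eq:R} give $|v|\le R/\sqrt k$. By H\"older's inequality,
\[
\|v\|_1^{2-p}\le|v|^{2(1-p)}\sum_i|v_i|^p .
\]
Hence
\[
d_p(X,y)\ge\sum_i|v_i|^p\ge k^{1-p}R^p\ge c_2\,ns^{2+p}\mathcal L^{-2(1-p)/3}.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:sharp}
\emph{(a)} For all large $n$ there is a rotated isotropic cube with the following property. For every $p\in[0,1]$, some Borel function $F$ that is $1$-Lipschitz in $d_p$ satisfies, for $X$ uniform on this cube,
\[
\sqrt{\Var F(X)}\ge c\,n^{(4-p)/6}(\log n)^{-2(1-p)/3}.
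\]
The cube contains two sets, of relative volumes at least $1/2$ and $1/10$, at Hamming distance at least $c(n/\log n)^{2/3}$.

\emph{(b)} Let $n^{-1/6}\le s\le c_0$, $p\in[0,1]$ and $\kappa\ge1$. There are $X$ satisfying Assumption \ref{as:lc} and a Borel function $F$, $1$-Lipschitz in $d_p$, such that
\[
\P\big(|F(X)-\E F(X)|\ge\Delta_p/2\big)\ge\tfrac14\exp\big(-\sqrt2\,s^3\sqrt{n/\kappa}\,\big).
\]
For $\kappa\ge2$ there is also an example satisfying both assumptions, in which this probability is at least $c\exp(-s^6n/\kappa)$.
\end{corollary}

\begin{proof}
Take $F=d_p(\cdot,A)$. It is continuous for $p>0$, and for $p=0$ its sublevel sets are $\sigma$-compact, so it is Borel. If $\xi$ is symmetric, then $F(X)=0$ with probability at least $1/2$.

For (a), let $\xi$ be uniform on $[-\sqrt3,\sqrt3]$ and $s=n^{-1/6}$. Then $\P(\xi\ge1)>1/5$, so $\P(F\ge\Delta_p)\ge1/10$ and $\Var F\ge\Delta_p^2/20$.

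For (b), let $\xi$ have the centred Laplace law or the centred Gaussian law of variance $\kappa$. In the Gaussian case, Assumption \ref{as:lsi} holds by tensorization. At least one of the events $\{F=0\}$ and $\{F\ge\Delta_p\}$ is contained in $\{|F-\E F|\ge\Delta_p/2\}$. Both have probability at least $\frac12\P(\xi\ge s^3\sqrt n)$.
\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection{What the choice of $p$ can change}

For isotropic log-concave data, measure the fluctuations of Lipschitz functions relative to the typical distance. For the norms $\|\cdot\|_p$ with $1\le p\le2$, the KLS theorem bounds them by $Cn^{-1/2}$, as for independent coordinates. For $p<1$, Corollaries \ref{cor:p} and \ref{cor:sharp} show that their largest possible size is $n^{-(2+p)/6+o(1)}$. So $p=1$ is the exact point below which dependence changes the power of $n$. This supports a version of the intuition in \cite{AHK}: a smaller $p$ can give more contrast. The relative fluctuations nevertheless remain $O(n^{-1/3})$ for every $p$.

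The distance to the nearest neighbour in a fixed database is $1$-Lipschitz in $d_p$. Corollary \ref{cor:p} therefore applies to it, regardless of the size or structure of the database. For $p>0$, the function in Corollary \ref{cor:sharp}(a) is a decreasing limit of distances to finite subsets of $A$. So the lower bound is also attained by finite databases.

\subsection{Sparse adversarial perturbations}

For product measures, and for densities comparable to the uniform one on a coordinate cube, concentration forces classifiers to be sensitive to changes in few attributes \cite{MDM,Shaf}. Corollary \ref{cor:sets} extends this to all isotropic log-concave data. If a classifier errs with probability at least $0.01$, then $99\%$ of inputs can be moved into its error set by changing $O(n^{2/3})$ attributes. By Corollary \ref{cor:sharp}(a), the budget $O(\sqrt n)$ of the product case does not suffice in general.

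\subsection{Tightness of bounds and limitations}

The powers of $n$, $s$ and $\kappa$ in Theorem \ref{thm:main} are optimal. For $p<1$, the upper and lower bounds on the deviation still differ by the factor $(\log(1/s))^{2(1-p)/3}$, and we do not know which is exact.

Corollary \ref{cor:p} gives concentration whenever $\kappa=o(n)$, and this condition cannot be relaxed. If $X_i=G_i+G_0$ with independent standard normal variables, then $\kappa=n+1$, and the fraction of positive coordinates converges in law to the uniform distribution on $[0,1]$.

Our uniformity in $p$ refers to the metric $d_p$. The quasi-norm itself is $d_p^{1/p}$, and a relative deviation $\delta\in(0,1)$ in it corresponds to a relative deviation of order $p\delta$ in $d_p$. For the ratio studied in \cite{TGMG}, Corollary \ref{cor:p} thus gives the tail bound $3\exp(-c(p\delta)^{3/2}\sqrt{n/\kappa})$. For bounded $\kappa$ this is informative when $p\gg n^{-1/3}$. It does not replace the results of \cite{TGMG} on the limit $p\to0$ at fixed $n$.

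\section{Conclusion}\label{sec:conclusion}

We determined, up to a logarithmic factor, the worst-case concentration of log-concave distributions in every fractional metric $d_p$, $0\le p\le1$. The results interpolate between the KLS theorem at $p=1$ and a bounded differences inequality at the scale $n^{2/3}$ at $p=0$. Independence is not needed for fractional distances to concentrate, but without it the rate depends on $p$ and on the coordinate system. Two questions remain open: the exact logarithmic factor, and the sharp inequality when different coordinates have different difference bounds.

\end{document}
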